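# The Sample Horizon of Deterministic Trigonometric Features: Sharp Periods for Uniform Gaussian Process Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trigonometric features on a frequency grid make Gaussian process (GP) regression scalable, but they also make the model periodic. The known uniform uncertainty bound for this model assumes a periodic unknown function. We determine how many samples a given period supports under the usual assumption of a bounded norm in the squared-exponential reproducing kernel Hilbert space. For domain length $L$, period $T$ and lengthscale $\ell$, there is a sharp threshold at $\ln N=\Psi(T,L)/\ell^2$, where $\Psi$ is given by complete elliptic integrals. Below the threshold, a computable bound holds for all adaptive designs and is asymptotically as narrow as the full GP bound. Above it, the bias can exceed the posterior standard deviation by an exponential factor. For fixed $T/L$, every other choice of spectral weights is then either exponentially overconfident or exponentially conservative. For moderate $T/L$, the critical margin $T-L$ is close to $(2/\pi)\,\ell\sqrt{2\ln N}$, whereas uniform kernel approximation asks for $\ell\sqrt{2\ln N}$.

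**Keywords:** Gaussian processes; Uniform uncertainty bounds; Trigonometric features; Aliasing; Safe learning-based control.

## 1 Introduction

A controller that learns part of its model relies on the error bound attached to that model. In Model Predictive Control (MPC) with Gaussian processes (GPs), this bound must hold at all states, inputs and sample sizes [2]. For full GP regression, such bounds follow from a known bound on the reproducing kernel Hilbert space (RKHS) norm of the unknown function [3,4,5].

To avoid the cubic cost of full GP regression, Jagdt, Menn, Trimpe, Zeilinger and Scampicchio [1] use the deterministic trigonometric feature GP (DTF-GP), whose frequencies lie on a uniform grid. The model has a period $T$, which they set to $1.2$ times the domain length $L$ in their MPC experiments. They prove a uniform bound for functions in the periodic RKHS. For the squared-exponential (RBF) kernel, however, no nonzero function satisfies both this assumption and the usual one (Remark 1). Moreover, the bound shrinks as data accumulate, while the period stays fixed. We therefore ask: *for how many samples does a given period keep the bound valid under the usual assumption?*

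Earlier analyses bear on this question through (i) periodic extension of the function, (ii) uniform kernel approximation, and (iii) spectral approximation. The extension estimate (i) in [1, App. C] involves the $\ell^1$ norm of the coefficients of a kernel expansion, which the RKHS norm does not control. Approach (ii) is used for equispaced Fourier GPs [6,7], Hilbert space GPs [8,9] and quadrature features [10]. For the RBF kernel, Barnett, Greengard and Rachh [7] bound the aliasing error by a multiple of $e^{-(T-L)^2/(2\ell^2)}$. Their posterior error bounds multiply this by at least $N$, so they cover sample sizes up to $\ln N\approx (T-L)^2/(2\ell^2)$. Approach (iii) measures relative errors of regularized Gram matrices and has been developed for random and Gauss–Legendre frequencies [11,12]. We know of no result that determines the period needed for valid uncertainty bounds.

This paper determines that period. Our contributions are as follows: (i) we prove a computable uniform bound for the DTF-GP under the assumptions of the full GP; (ii) we show that it matches the full GP bound up to an explicit horizon, whose exponent is at least $\pi^2/4\approx2.47$ times the one above; (iii) we prove that the horizon is sharp and, for fixed $T/L$, that no other spectral weights extend it.

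The mechanism has classical relatives. Polynomials bounded on a grid can be exponentially large where their zeros would be denser than the grid [13,14]. The same saturation causes the Douglas–Kazakov transition for discrete Gaussian orthogonal polynomials [15,16]. Weighted potential theory has been applied to stable extrapolation in [17], and elliptic integrals appear in eigenvalue asymptotics for convolution kernels in [18]. We also borrow the standard discretization of a logarithmic potential (see [19]) and the window function of [20].

## 2 Problem statement

Let $\mathcal Z=\prod_{j=1}^d[-L_j/2,L_j/2]$, and let
$$k(z,z')=\exp\Big(-\sum_{j=1}^d\frac{(z_j-z_j')^2}{2\ell_j^2}\Big)$$
be the RBF kernel with unit prior variance and RKHS $\mathcal H_k$. We observe $y_i=g(z_i)+\varepsilon_i$. The inputs $z_i\in\mathcal Z$ are predictable with respect to a filtration, and the noise is adapted and conditionally $R$-sub-Gaussian.

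Let $\mu_n$, $\sigma_n$ and $K_n$ be the posterior mean, posterior standard deviation and Gram matrix after $n$ samples, computed with noise parameter $\sigma>0$. If $\|g\|_{\mathcal H_k}\le B$, then with probability at least $1-\delta$, for all $n$ and $z$,
$$|g(z)-\mu_n(z)|\le(B+\beta_n)\,\sigma_n(z),\qquad \beta_n=\frac R\sigma\sqrt{\ln\det(I+\sigma^{-2}K_n)+2\ln(1/\delta)}. \tag{1}$$
This is the full GP bound in the form used in [1].

Fix periods $T_j>L_j$ and angular frequencies $\omega_q=(2\pi q_j/T_j)_{j\le d}$, $q\in\mathbb Z^d$. A *grid model* is a GP with kernel
$$\tilde k(z,z')=\sum_{q\in\mathbb Z^d}\lambda_q\cos\big(\omega_q^\top(z-z')\big),\qquad \lambda_q=\lambda_{-q}\ge0,\quad 0<\tilde k(0):=\sum_q\lambda_q<\infty .$$
A tilde marks quantities computed with $\tilde k$. By Poisson summation, the weights
$$\lambda_q^*=\prod_{j=1}^d\frac{\sqrt{2\pi}\,\ell_j}{T_j}\,e^{-\ell_j^2\omega_{q,j}^2/2}$$
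give the periodization $k_T$ of $k$. A *standard DTF-GP* keeps these weights on a finite symmetric set $\Omega$ and discards the others. We write $\Lambda=\sum_q\lambda_q^*\ge1$ and $\Lambda_\Omega=\sum_{q\notin\Omega}\lambda_q^*$.

For $\|g\|_{\mathcal H_{k_T}}\le B$, the bound of [1] has the computable form
$$|g(z)-\tilde\mu_n(z)|\le\epsilon_P+\big(B+\tilde\beta_n+\epsilon_P\sqrt n/\sigma\big)\,\tilde\sigma_n(z), \tag{2}$$
where $\epsilon_P$ bounds the projection error. One may take $\epsilon_P=B\sqrt{2\Lambda_\Omega}$.

**Remark 1 (The two hypothesis spaces).** Functions in $\mathcal H_k$ extend to real-analytic functions that vanish at infinity. Functions in $\mathcal H_{k_T}$ are real-analytic and periodic. Hence the two spaces, restricted to $\mathcal Z$, share only the zero function, however large the period is.

Let $\tilde\mu_n[g]$ be the posterior mean computed from noise-free values of $g$. We measure the *overconfidence* and the *conservatism* of a grid model by
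$$\mathcal O_N=\sup\frac{|g(z)-\tilde\mu_n[g](z)|}{\tilde\sigma_n(z)},\qquad \mathcal C_N=\sup\frac{\tilde\sigma_n(z)}{\sigma_n(z)}.$$
The suprema run over $0\le n\le N$, all $z,z_1,\dots,z_n\in\mathcal Z$ and all $g$ with $\|g\|_{\mathcal H_k}\le1$. Both quantities equal one for the full GP. We seek the largest $N$ for which they remain close to one.

## 3 The horizon exponent

Let $\mathsf K,\mathsf E$ be the complete elliptic integrals of the first and second kind with modulus $\kappa\in(0,1)$. Let $\mathsf K',\mathsf E'$ be those with modulus $\kappa'=\sqrt{1-\kappa^2}$. The quantity
$$\theta=\frac{\mathsf K-\mathsf E}{\kappa^2\mathsf K}$$
is the mean of $\sin^2\varphi$ under the density proportional to $(1-\kappa^2\sin^2\varphi)^{-1/2}$ on $[0,\pi/2]$. It therefore increases from $1/2$ to $1$. For scalars $T>L>0$, let $\kappa$ be the unique solution of $\kappa\theta=L/T$, and define
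$$a=\frac{\pi T}{2\mathsf K},\qquad b=\frac a\kappa,\qquad \Psi(T,L)=\frac{Ta\mathsf K'-Lb\mathsf E'}{2}=\frac{\pi T^2}{4\mathsf K}\,(\mathsf K'-\theta\mathsf E'). \tag{3}$$
We also need the positive quantity
$$\alpha(T,L)=\frac T2\Big(\frac1{a^2}+\frac1{b^2}\Big)-\frac L{ab}.$$

**Proposition 2.** *The function $\Psi$ is homogeneous of degree two and satisfies:*

*(i) $2\le T\,\partial_T\Psi/\Psi\le 2/(1-\theta)$;*

*(ii) $\frac{\pi^2}{8}(T-L)^2\le\Psi(T,L)\le\frac{\pi^2}{8\kappa^2}(T-L)^2$;*

*(iii) $\Psi(T,L)=\frac{T^2}{2}\big(\ln\frac{2T}{L}-\frac12+o(1)\big)$ as $T/L\to\infty$.*

The proof is given in Appendix A. For $T=1.2L$ one has $1-\kappa^2\approx10^{-4}$, so the two bounds in (ii) nearly coincide.

## 4 Uniform uncertainty bound and sharp horizon

Section 4.1 gives a bound that holds under the assumptions of (1). Section 4.2 identifies the sample size up to which it matches (1). Section 4.3 evaluates the constants in an example.

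### 4.1 Uniform bound under the full GP assumptions

Choose auxiliary numbers $P_j\in(L_j,T_j)$, and set
$$\psi_j=\frac{\Psi(P_j,L_j)}{\ell_j^2},\qquad \xi_j=\frac{2\,(T_j-P_j)^{3/2}}{3\,\ell_j^2\sqrt{\alpha(P_j,L_j)}},$$
$$\eta_j=\frac{2}{e^{\xi_j}-1}\Big(1+2\sqrt{\psi_j/\pi}\Big)\Big(1+\frac{L_j}{\sqrt{2\pi}\,\ell_j}+\sqrt{\psi_j/\pi}\Big), \tag{4}$$
$$\eta=\prod_{j}(1+\eta_j)-1,\qquad \epsilon^2=\Lambda_\Omega+\eta\Lambda\, e^{-\min_j\psi_j}.$$
For a finitely supported complex measure $w=\sum_iw_i\delta_{z_i}$, write $\|w\|_1=\sum_i|w_i|$ and $\|w\|_k^2=\sum_{i,i'}w_i\bar w_{i'}k(z_i,z_{i'})$.

**Theorem 3.** *Every standard DTF-GP satisfies, for all such $w$ on $\mathcal Z$,*
$$\big|\,\|w\|_{\tilde k}^2-\|w\|_k^2\,\big|\le\eta\,\|w\|_k^2+\epsilon^2\|w\|_1^2 . \tag{5}$$
*Suppose that $\eta<1$ and $\|g\|_{\mathcal H_k}\le B$. Then, with probability at least $1-\delta$, for all $n\ge0$ and $z\in\mathcal Z$,*
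$$|g(z)-\tilde\mu_n(z)|\le\frac{B}{\sqrt{1-\eta}}\Big(\epsilon+\max\Big\{1,\frac{\epsilon\sqrt n}{\sigma}\Big\}\tilde\sigma_n(z)\Big)+\tilde\beta_n\tilde\sigma_n(z). \tag{6}$$
*If also $\Lambda_\Omega\le1/2$, then, with $\epsilon_N=\epsilon\sqrt{2+N/\sigma^2}$,*
$$\mathcal O_N\le\frac{1+2\epsilon_N}{\sqrt{1-\eta}},\qquad \mathcal C_N\le\sqrt{1+\eta}+2\epsilon_N. \tag{7}$$

*Proof.* Each aliasing term is an oscillatory integral of the squared Fourier transform of $w$. We bound this transform in the complex plane and shift the contour, which gives (5). Applying (5) to the prediction error gives (6) and (7). Appendix B contains the details. ∎

Uniform kernel approximation gives (5) with $\eta=0$ and $\epsilon^2=\sup|k-\tilde k|$. The gain comes from allowing a small relative error $\eta$, which changes the width of the bound only by a factor close to one.

### 4.2 Sharp horizon

We now state the main result. Put $\bar T_j=T_j/\ell_j$, $\bar L_j=L_j/\ell_j$ and $\Psi_j=\Psi(T_j,L_j)/\ell_j^2$.

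**Theorem 4.** *Fix $\nu\in(0,1)$ and assume $\ell_j\le L_j\le\nu T_j$ for all $j$. There are $c,C>0$, depending only on $\nu$, $\sigma$ and $d$, such that the following holds for all $\gamma\in(0,1)$ and $N\ge1$.*

*(i) Suppose that $\ln N\le(1-\gamma)\Psi_j$ for all $j$. Every standard DTF-GP with*
$$\Delta:=\sqrt{N\Lambda_\Omega}+\sum_j\bar T_j^{\,C}\exp\big(-c\gamma^{3/2}\bar T_j^2\big)\le c$$
*satisfies $\max\{\mathcal O_N,\mathcal C_N\}\le1+C\Delta$.*

*(ii) Suppose that $\ln N\ge(1+\gamma)\Psi_j$ for some $j$. Every standard DTF-GP, whatever its number of features, satisfies*
$$\mathcal O_N\ge\bar T_j^{-C}\exp\big(c\gamma^{3/2}\bar L_j\bar T_j\big).$$
*This lower bound is reached on a design with at most $\bar T_j^{\,C}$ distinct points.*

*(iii) Under the condition of (ii), every grid model satisfies*
$$\max\{\mathcal O_N,\mathcal C_N\}\ge\bar T_j^{-C}\exp\Big(\frac{c\gamma^4\bar L_j^2}{\ln(eT_j/L_j)}\Big).$$

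*Proof.* Part (i) follows from Theorem 3. For the other parts, we construct a measure on $\mathcal Z$ whose Fourier transform nearly vanishes at the grid frequencies close to the origin but is exponentially large between them. A grid model underestimates the uncertainty of the corresponding linear functional. A Cholesky factorization turns this into a prediction error, and a comparison of determinants handles arbitrary weights. Appendix C contains the details. ∎

For $d=1$ and fixed $T/L$, parts (i) and (ii) locate the transition at
$$\ln N=\frac{\Psi(T,L)}{\ell^2}+O\big((\bar T\ln\bar T)^{2/3}\big).$$
Part (iii) covers, in particular, Gaussian weights with refitted hyperparameters. For the bounds themselves, we obtain the following.

**Corollary 5.** *Consider a sequence of problems as in Theorem 4 with $\min_j\bar T_j\to\infty$ and with $d,\nu,\gamma,B,R,\sigma,\delta$ fixed and positive. Let $\Psi_*=\min_j\Psi_j$, and use standard DTF-GPs with $N\Lambda_\Omega\to0$.*

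*(a) If $\ln N\le(1-\gamma)\Psi_*$, then for suitable $P_j$ the bound (6) is at most $1+o(1)$ times the bound (1), uniformly over all designs, all $n\le N$ and all $z$.*

*(b) If $N=\lceil e^{(1+\gamma)\Psi_*}\rceil$, there are a deterministic design of size $n\le N$, a point $z$ and a function $g$ with $\|g\|_{\mathcal H_k}\le B$ for which (2), with any $\epsilon_P=O(N^{-1/2})$, fails with probability tending to one.*

*Proof.* (a) The choice of $P_j$ in Appendix C.1 gives $\eta,\epsilon_N\to0$. By Appendix B, the first term of (6) is then at most $(1+o(1))B\tilde\sigma_n(z)$. The identity
$$\ln\det(I+\sigma^{-2}K_n)=\sum_{i\le n}\ln\big(1+\sigma_{i-1}^2(z_i)/\sigma^2\big)$$
and its analogue for $\tilde k$ give $\tilde\beta_n\le\max\{1,\mathcal C_N\}\beta_n$. Now use (7).

(b) Apply Theorem 4(ii) to a minimizing $j$. The Gram matrix of that design has rank at most $\bar T_j^{\,C}$, so $\tilde\beta_n$ is bounded by a power of $\bar T_j$. Since $\tilde\sigma_n^{-2}\le2+N/\sigma^2$ (Appendix B), the right side of (2) is at most a power of $\bar T_j$ times $\tilde\sigma_n(z)$. The bias is at least $e^{c'\bar T_j}\tilde\sigma_n(z)$ for some $c'>0$, while the noise contribution is $(R\tilde\sigma_n(z)/\sigma)$-sub-Gaussian. ∎

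Part (b) does not contradict [1], where $g$ is assumed to lie in $\mathcal H_{k_T}$. It shows when the difference between the two assumptions begins to matter.

### 4.3 Numerical illustration

The following values come from evaluating (3) and (4). The table compares $\Psi$ with the exponent $(T-L)^2/2$ given by uniform kernel approximation.

| $T/L$ | 1.2 | 2.6 | 6.2 | 20 |
|---|---|---|---|---|
| $2\Psi(T,L)/(T-L)^2$ | 2.47 | 2.50 | 2.8 | 3.5 |

For $d=1$, $L=40\ell$, $T=1.2L$ and $P=45.5\ell$, we obtain $\eta\approx0.02$ and $\epsilon^2\approx\Lambda_\Omega+1.2\cdot10^{-18}$. The aliasing error of the kernel is about $1.3\cdot10^{-14}$. At a margin of about six lengthscales, the prefactors in (4) cancel the gain. For smaller margins one can use (6) with $\eta=0$ and $\epsilon^2=\sup|k-\tilde k|$, since its proof uses only (5).

## 5 Closing the loop: Choosing the period in safe MPC

For a budget of $N$ samples, the critical period $T_*$ in each coordinate solves $\Psi(T_*,L)=\ell^2\ln N$. By Proposition 2(ii),
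$$\frac{2\kappa}{\pi}\,\ell\sqrt{2\ln N}\le T_*-L\le\frac2\pi\,\ell\sqrt{2\ln N}.$$
At this period the uniform kernel error is at least $N^{-4/\pi^2}\approx N^{-0.41}$, far above the level $1/N$ that perturbation arguments require.

For fixed $L\ge\ell$ and $N\to\infty$, Proposition 2(iii) gives
$$T_*=(2+o(1))\,\ell\sqrt{\ln N/\ln\ln N}.$$
At a given frequency cutoff, the number of features is asymptotically proportional to $\prod_jT_j$. Compared with the margin $\ell\sqrt{2\ln N}$, it therefore falls by a factor asymptotic to $(\frac12\ln\ln N)^{d/2}$.

The safety guarantee of [1] now carries over to the usual hypothesis space.

**Corollary 6.** *Consider the SafeMPC scheme of [2] as set up in [1, Sec. 5.1], with its Lipschitz bounds, a robustly invariant safe set with an admissible backup controller, and a feasible initial problem. Suppose that each of the $n_x$ components of the model error satisfies the assumptions of (6), and that (6) is used in the uncertainty propagation. Then the state and input constraints hold at all times with probability at least $1-n_x\delta$.*

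*Proof.* By a union bound, all confidence intervals contain the model error, for all inputs and sample sizes, with probability at least $1-n_x\delta$. On this event the propagated sets contain the true states, and the deterministic safety argument of [1,2] applies unchanged. ∎

This guarantee also holds beyond the horizon, where the factor $\epsilon\sqrt n/\sigma$ widens the intervals.

## 6 Conclusions

Under the assumptions of the full RBF GP, the period of a DTF-GP supports $\exp((1+o(1))\Psi(T,L)/\ell^2)$ samples. Up to this horizon, periodicity has asymptotically no cost in the uniform bound. Beyond it, more features do not help, and for fixed $T/L$ neither do other weights.

The lower bounds concern worst-case functions and designs. For fixed $L/\ell$ and growing $T$, Theorem 4(iii) is uninformative, so in that regime sharpness is proved only for the standard weights. Arbitrary weights in that regime, and other stationary kernels, remain open.

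# Appendix

Appendix A constructs the subharmonic function on which both theorems rest and proves Proposition 2. Appendices B and C prove Theorems 3 and 4. Throughout, $\zeta=x+\mathrm iy$.

## A An extremal function and proof of Proposition 2

**Lemma A.1.** *Let $P>L>0$, and take $\kappa,\theta,a,b,\alpha$ from the pair $(P,L)$. Put $h=\Psi(P,L)/2$ and $\Sigma=\{x\in\mathbb R:|x|\le a\text{ or }|x|\ge b\}$. There is a continuous function $u$ on $\mathbb C$, even in $x$ and in $y$ and harmonic off $\Sigma$, with the following properties.*

*(U1) On $\mathbb R$, $u$ is nondecreasing in $|x|$, equals $x^2/4$ for $|x|\le a$, and equals $h$ for $|x|\ge b$.*

*(U2) The function $u-L|y|/2$ is the Poisson integral of $u|_{\mathbb R}$, and $u(x+\mathrm iy)\le u(\mathrm iy)+\min\{x^2/4,h\}$.*

*(U3) For $y\ge0$, $2u(\mathrm iy)\le Py-y^2/2+\alpha y^3/3$.*

*(U4) For $y>0$, $0\le u_y\le P/\kappa'$. The boundary value $r(x)=u_y(x+\mathrm i0)$ satisfies $r(0)=P/2$ and $r(x)\ge\frac P2(1-2x^2/a^2)$. Moreover,*
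$$u(\zeta)=U_r(\zeta):=\frac1\pi\int_0^\infty\ln\Big|1-\frac{\zeta^2}{t^2}\Big|\,r(t)\,dt .$$

*Proof.* In the upper half-plane, define
$$\chi(\zeta)=\frac{1-\theta\zeta^2/b^2}{\sqrt{(1-\zeta^2/a^2)(1-\zeta^2/b^2)}},\qquad v(\zeta)=\frac{\mathrm iP}{2}\int_\infty^\zeta\frac{\chi(t)}{t^2}\,dt,\qquad u(\zeta)=\operatorname{Re}\int_0^\zeta t\,v(t)\,dt,$$
using the branch with $\chi(0)=1$. Extend $u$ evenly in $y$.

At infinity, $\chi=L/P+O(|\zeta|^{-2})$. Hence $u_x-\mathrm iu_y=\zeta v$ is bounded and continuous on the closed upper half-plane, and equals $-\mathrm iL/2+O(|\zeta|^{-2})$ at infinity. Since $v$ is real on the imaginary axis, $u$ is even in $x$.

Put $Y(t)=|(t^2-a^2)(t^2-b^2)|^{1/2}$. The boundary values of $P\chi$ are $(Pab-Lt^2)/Y$ multiplied by $1$ on $(0,a)$, by $\mathrm i$ on $(a,b)$ and by $-1$ on $(b,\infty)$. We use the standard integrals
$$\int_b^\infty\!\frac{dt}Y=\frac{\mathsf K}b,\quad\int_b^\infty\!\frac{dt}{t^2Y}=\frac{\theta\mathsf K}{b^3},\quad\int_a^b\!\frac{dt}Y=\frac{\mathsf K'}b,\quad\int_a^b\!\frac{dt}{t^2Y}=\frac{\mathsf E'}{a^2b},\quad\int_a^b\!\frac{t^2dt}Y=b\mathsf E'.$$
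The first two give $v(b)=0$. On $(a,b)$, the derivative $v'=-(Pab-Lt^2)/(2t^2Y)$ is real and negative. Since $P=2a\mathsf K/\pi$ and $L=2b(\mathsf K-\mathsf E)/\pi$, Legendre's relation gives
$$v(a)=\frac12\Big(\frac{P\mathsf E'}a-\frac{L\mathsf K'}b\Big)=\frac{\mathsf K\mathsf E'+\mathsf E\mathsf K'-\mathsf K\mathsf K'}{\pi}=\frac12 .$$
Thus $\operatorname{Re}v$ equals $1/2$ on $(0,a)$, decreases to $0$ on $(a,b)$, and vanishes beyond $b$. On $(a,b)$ we have $u_y=0$, so $u$ is harmonic off $\Sigma$ by reflection. Integration by parts gives $u(b)=-\frac12\int_a^bt^2v'\,dt=h$. This proves (U1).

The function $u-Ly/2$ is bounded and harmonic for $y>0$, so it is the Poisson integral of $u|_{\mathbb R}$. In particular, it takes values in $[0,h]$. On $\mathbb R$, the derivative $u_x=x\operatorname{Re}v$ is absolutely continuous with $u_{xx}\le1/2$, and the Poisson integral preserves this inequality. Hence $u(x+\mathrm iy)-x^2/4$ is concave and even in $x$. This proves (U2).

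Near the origin, and by continuation along $(0,a)$ and the imaginary axis,
$$v(\zeta)=-\frac{\mathrm iP}{2\zeta}+\frac12+\frac{\mathrm iP}2\int_0^\zeta\frac{\chi(t)-1}{t^2}\,dt. \tag{A.1}$$
The constant is $1/2$ because $v$ is real on the imaginary axis and has real part $1/2$ on $(0,a)$. By the arithmetic–geometric mean inequality,
$$\chi(\mathrm is)\ge\frac{1+\theta s^2/b^2}{1+s^2(a^{-2}+b^{-2})/2}\ge1-\frac{\alpha s^2}{P}.$$
Therefore $2u_y(\mathrm iy)=-2y\,v(\mathrm iy)\le P-y+\alpha y^2$, which integrates to (U3).

It remains to study $r=-x\operatorname{Im}v$, which vanishes on $[a,b]$.

- On $(0,a)$ we have $r(x)=\frac{Px}2\int_x^a\chi\,t^{-2}dt$ and $0\le\chi\le(\kappa'\sqrt{1-t^2/a^2})^{-1}$. Hence $0\le r\le P/(2\kappa')$.
- On $(b,\infty)$ we have $r(x)=\frac{Px}2\int_x^\infty\chi\,t^{-2}dt$. This integral vanishes at $x=b$, and $\chi$ changes sign once, from negative to positive. Hence $r\ge0$. Also $P\chi\le Lt/(\kappa'\sqrt{t^2-b^2})$, so $r\le\frac{Lx}{2\kappa'b}\arcsin\frac bx\le P/\kappa'$.

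These bounds extend to the bounded harmonic function $u_y$. For $0\le t\le a/\sqrt2$ we have $\chi-1\le(1-t^2/a^2)^{-1}-1\le2t^2/a^2$. Together with (A.1), this gives the value $r(0)$ and the lower bound on $r$.

Finally, $u$ and $U_r$ have the same Riesz measure $r(x)\,dx/\pi$. Thus $U_r-u$ is harmonic on $\mathbb C$. It is at most $|\zeta|\sup r$, so it is affine. Being even and zero at the origin, it vanishes. ∎

*Proof of Proposition 2.* Homogeneity is clear from (3). Put $A_1=a\mathsf K'$ and $A_2=b\mathsf E'$, so that $2\Psi=TA_1-LA_2$. The derivative formulas for elliptic integrals and Legendre's relation give
$$T\,dA_1-A_1\,dT=-\frac{\kappa b^2}{\kappa'^2}\,d\kappa=L\,dA_2-A_2\,dL .$$
Hence $d\Psi=A_1\,dT-A_2\,dL$, and $T\partial_T\Psi/\Psi=2\mathsf K'/(\mathsf K'-\theta\mathsf E')$. Since $0<\mathsf E'\le\mathsf K'$, part (i) follows.

Apply Lemma A.1 with $P=T$. Differentiating the Poisson representation at the origin gives $T-L=\frac2\pi\int_{\mathbb R}u(x)x^{-2}dx$. From $\min\{x^2,a^2\}/4\le u(x)\le\min\{x^2/4,h\}$ we get
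$$2a/\pi\le T-L\le4\sqrt h/\pi.$$
Together with $\Psi=2h\le b^2/2$, this proves (ii).

As $T/L\to\infty$, we have $\theta\to1/2$, $\kappa\sim2L/T$, $\mathsf K=\pi/2+O(\kappa^2)$, $\mathsf K'=\ln(4/\kappa)+o(1)$ and $\mathsf E'\to1$. This gives (iii). ∎

## B Proof of Theorem 3

Let $f_i$ be finitely many vectors in a complex Hilbert space, and let $s_i\in[-L/2,L/2]$. Define $F(\zeta)=\sum_if_ie^{-\mathrm is_i\zeta}$, $S=\sum_i\|f_i\|$, and
$$J(t)=\sum_{i,i'}\langle f_i,f_{i'}\rangle e^{-(s_i-s_{i'}-t)^2/2}=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\|F(x)\|^2e^{\mathrm itx-x^2/2}dx .$$

**Lemma B.1.** *Let $P>L$ and $\psi=\Psi(P,L)=2h$, and let $u$ be as in Lemma A.1. Put*
$$M^2=\Big(1+\frac L{\sqrt{2\pi}}+\sqrt{\psi/\pi}\Big)\big(J(0)+e^{-\psi}S^2\big).$$
*Then*
$$\|F(\zeta)\|\le Me^{u(\zeta)}\qquad(\zeta\in\mathbb C), \tag{B.1}$$
$$|J(\pm t)|\le\big(1+2\sqrt{\psi/\pi}\big)M^2\exp\Big(-\frac{2(t-P)^{3/2}}{3\sqrt\alpha}\Big)\qquad(t>P). \tag{B.2}$$

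*Proof.* The function $f(s)=\pi^{-1/2}\sum_if_ie^{-(s-s_i)^2}$ has Fourier transform $F(x)e^{-x^2/4}$, and $\int\|f\|^2=J(0)/\sqrt{2\pi}$. Split the integral of $\|f\|$ at $|s|=L/2+\sqrt h$. The Cauchy–Schwarz inequality and $\operatorname{erfc}\sqrt h\le e^{-h}$ give
$$\|F(x)\|e^{-x^2/4}\le\int\|f\|\le\Big(\frac{L+2\sqrt h}{\sqrt{2\pi}}J(0)\Big)^{1/2}+Se^{-h}\le M .$$
Also $\|F(x)\|\le S\le Me^h$. Hence (B.1) holds on $\Sigma$.

The function $\ln\|F\|-u$ is subharmonic off $\Sigma$. It is bounded above, because $\|F\|\le Se^{L|y|/2}$ and $u\ge L|y|/2$. For subharmonic functions bounded above on a domain with nonpolar boundary, the maximum principle allows a polar set of exceptional boundary points [21, Thm. 3.6.9]. Taking this set to be $\{\infty\}$ proves (B.1).

The entire function $\langle F(\zeta),F(\bar\zeta)\rangle$ extends $\|F(x)\|^2$ and has modulus at most $M^2e^{2u}$. Shift the integral for $J(t)$ to the line $\operatorname{Im}\zeta=y>0$. By (U2) and (U3),
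$$|J(t)|\le M^2e^{-(t-P)y+\alpha y^3/3}\,\frac1{\sqrt{2\pi}}\int_{\mathbb R}\min\{1,e^{\psi-x^2/2}\}\,dx .$$
The integral is at most $2\sqrt{2\psi}+\sqrt{2\pi}$. Choosing $y=\sqrt{(t-P)/\alpha}$ and using $J(-t)=\overline{J(t)}$ proves (B.2). ∎

*Proof of (5).* Let $k^{(j)}$ be obtained from $k$ by periodizing its first $j$ factors. Let $\phi'$ be a feature map for the product of all factors of $k^{(j)}$ except the $j$th. Then $\|\phi'\|^2\le\Lambda$.

Apply Lemma B.1 with the pair $(P_j/\ell_j,L_j/\ell_j)$, with $f_i=w_i\phi'(z_i)$, and with $s_i$ equal to the $j$th coordinate of $z_i$ divided by $\ell_j$. Then
$$J(0)=\|w\|^2_{k^{(j-1)}},\qquad \sum_{n\in\mathbb Z}J(nT_j/\ell_j)=\|w\|^2_{k^{(j)}}.$$
Since $(nT_j-P_j)^{3/2}\ge n(T_j-P_j)^{3/2}$ for $n\ge1$, summing (B.2) over $n\neq0$ yields
$$|Z_j-Z_{j-1}|\le\eta_jZ_{j-1},\qquad Z_j:=\|w\|^2_{k^{(j)}}+\Lambda e^{-\min_l\psi_l}\|w\|_1^2 .$$
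Hence $|Z_d-Z_0|\le\eta Z_0$. Finally, $0\le\|w\|_{k_T}^2-\|w\|_{\tilde k}^2\le\Lambda_\Omega\|w\|_1^2$, and (5) follows.

*Proof of (6).* For $\mathbf c\in\mathbb R^n$, let $w_{\mathbf c}=\delta_z-\sum_ic_i\delta_{z_i}$. Then $\|w_{\mathbf c}\|_1\le1+\sqrt n\|\mathbf c\|_2$, and
$$\tilde\sigma_n^2(z)=\min_{\mathbf c}\ \big(\|w_{\mathbf c}\|_{\tilde k}^2+\sigma^2\|\mathbf c\|_2^2\big). \tag{B.3}$$
The minimizer satisfies $\tilde\mu_n(z)=\sum_ic_iy_i$. For this $\mathbf c$, the bias is at most $B\|w_{\mathbf c}\|_k$. By (5) and the triangle inequality in $\mathbb R^2$,
$$\sqrt{1-\eta}\,\|w_{\mathbf c}\|_k\le\epsilon+\big(\|w_{\mathbf c}\|_{\tilde k}^2+\epsilon^2n\|\mathbf c\|_2^2\big)^{1/2}\le\epsilon+\max\{1,\epsilon\sqrt n/\sigma\}\,\tilde\sigma_n(z). \tag{B.4}$$

Let $\phi$ be the real feature map of $\tilde k$, and let $V_n=\sigma^2I+\sum_{i\le n}\phi(z_i)\phi(z_i)^\top$. The self-normalized inequality [3, Thm. 1] states that, with probability at least $1-\delta$,
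$$\Big\|\sum_{i\le n}\phi(z_i)\varepsilon_i\Big\|_{V_n^{-1}}\le\sigma\tilde\beta_n\quad\text{for all }n.$$
Since $\tilde\sigma_n(z)=\sigma\|\phi(z)\|_{V_n^{-1}}$, the noise contributes at most $\tilde\beta_n\tilde\sigma_n(z)$, as in [1]. This proves (6).

*Proof of (7).* We have $V_n\preceq(\sigma^2+n\tilde k(0))I$ and $\tilde k(0)\ge1/2$. Hence $\tilde\sigma_n^{-2}\le2+N/\sigma^2$, that is, $\epsilon\le\epsilon_N\tilde\sigma_n$. The same argument gives $\epsilon\le\epsilon_N\sigma_n$. The bound on $\mathcal O_N$ now follows from (B.4).

For $\mathcal C_N$, insert the weights of the full GP into (B.3) and apply (5). This gives $\tilde\sigma_n\le\epsilon+\sqrt{1+\max\{\eta,\epsilon_N^2\}}\,\sigma_n$, which implies the claim. ∎

## C Proof of Theorem 4

The constants $c,C$ may change from line to line. Since $\bar T_j\ge1/\nu>1$, powers of $\bar T_j$ absorb constant factors.

### C.1 Below the horizon

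Take $P_j=T_j/(1+c_0\gamma)$, with $c_0$ small enough that $L_j/P_j\le(1+\nu)/2$. Then $\kappa$ and $\theta$ are bounded away from one. By Proposition 2(i), decreasing $c_0$ ensures $\psi_j\ge(1-\gamma)\Psi_j\ge\ln N$.

Moreover, $\alpha(P_j,L_j)\le P_j/a^2\le C/T_j$, so $\xi_j\ge c\gamma^{3/2}\bar T_j^2$. The remaining factors in (4) are at most $\bar T_j^{\,C}$, and $\Lambda\le C$. With suitable constants in the definition of $\Delta$, we obtain $\eta\le C\Delta^2$ and $\epsilon_N^2\le C(N\Lambda_\Omega+\eta)\le C\Delta^2$. Now (7) proves part (i).

### C.2 Reductions and parameters

For parts (ii) and (iii), restrict all points to the $j$th coordinate axis and rescale so that $\ell_j=1$. A grid model restricts to a one-dimensional grid model. The restriction of a standard DTF-GP has weights at most $C$ times the one-dimensional weights $\lambda^*_q$. We may thus work in one dimension, with $1\le L\le\nu T$.

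We have $\mathcal O_0=\tilde k(0)^{-1/2}$ and $\mathcal C_0=\tilde k(0)^{1/2}$. For any fixed $C_1$, both claims therefore hold trivially, after enlarging $C$, if $\gamma^{3/2}LT\le C_1\ln T$. So assume
$$\gamma^{3/2}LT>C_1\ln T \tag{C.1}$$
with $C_1$ large. Then $T$ is large and $\gamma\ge T^{-2}$. Below, $A_1\lesssim A_2$ means $A_1\le T^CA_2$, with $C$ independent of $C_1$.

Put $\varrho=1+c_1\gamma$, and take $u,r,a,h$ from Lemma A.1 for the pair $(\varrho T,L/\varrho)$. Define
$$\tau=\frac{L-L/\varrho}{6},\qquad x_*=a\sqrt{\frac{1-1/\varrho}{2}},\qquad X=\tau x_*,\qquad H=\frac{1+\gamma}2\Psi(T,L).$$
By (U4), $r\ge T/2$ on $[0,x_*]$. Since $a$ is comparable to $T$, the number $X$ is comparable to $(c_1\gamma)^{3/2}LT$.

Proposition 2 gives $2h=\varrho^{-2}\Psi(\varrho^2T,L)\le\varrho^C\Psi(T,L)$ and $cT^2\le H\le CT^2\ln(eT/L)$. We can therefore fix $c_1$ so small that
$$h+X\le H .$$
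By (C.1), $e^X$ exceeds any prescribed power of $T$ once $C_1$ is large enough.

Let $\mathcal S$ be the strip $|y|\le T^{-2}$. By (U4), $r\le T^2$, and $u(x)\le u(\zeta)\le u(x)+1$ on $\mathcal S$.

### C.3 An entire function that vanishes on the central grid

For measurable $0\le r_*\le T^2$, let $n(t)=\frac1\pi\int_0^tr_*$. Let $t_l$ be the first point where $n$ reaches the integer $l\ge1$, and put $\Pi(\zeta)=\prod_l(1-\zeta^2/t_l^2)$. We claim that
$$\big|\ln|\Pi(\zeta)|-U_{r_*}(\zeta)\big|\le4\ln(T^2|\zeta|)+C\qquad(|y|\ge T^{-2}). \tag{C.2}$$

By scaling, it suffices to treat $r_*\le1$ and $|y|\ge1$. Put $\varphi(t)=\ln|1-\zeta^2/t^2|$. Integration by parts shows that the difference in (C.2) is $\int_0^\infty(n-\lfloor n\rfloor)\varphi'\,dt$, where $0\le n-\lfloor n\rfloor\le\min\{1,t\}$. For $t\ge2|\zeta|$ we have $|\varphi'|\le8|\zeta|^2/(3t^3)$, which contributes at most $1/3$. For $t\le2|\zeta|$ we use $|\varphi'|\le|t-\zeta|^{-1}+|t+\zeta|^{-1}+2/t$, which contributes at most $4\ln|\zeta|+C$. This proves (C.2).

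Let $\Pi_1$ and $\Pi_2$ correspond to $r_1=\frac T2\mathbf 1_{[0,x_*]}$ and $r_2=r-r_1$, and put $F_0=\zeta\,\Pi_1\Pi_2$. Then $F_0(\omega_q)=0$ whenever $|\omega_q|\le x_*$. By (C.2) and (U4),
$$|F_0|\lesssim(1+|\zeta|)^9e^{u}\ \text{ on }\mathbb C,\qquad |F_0|\gtrsim e^{x^2/4}\ \text{ on }\partial\mathcal S\cap\{|x|\le x_*\}. \tag{C.3}$$
The upper bound extends into $\mathcal S$ because the modulus of a product with real zeros increases with $|y|$.

### C.4 Two measures on the domain

Let $p=\lceil H\rceil$, so that $p\ge\max\{11,X\}$. Define
$$W(\zeta)=\Big(\frac{\sin(\tau\zeta/p)}{\tau\zeta/p}\Big)^p,\qquad D(\zeta)=\cos\Big(\tau\sqrt{\zeta^2-x_*^2}\Big).$$
Let $\mathcal Q$ be the span of the functions $e^{2\pi\mathrm il\zeta/x_*}$ with integers $|l|\le X/(2\pi)$. Its dimension is at least $X/(2\pi)$. For $Q\in\mathcal Q$ with $\max_{\mathcal S}|Q|=1$, put
$$F=F_0WQ,\qquad F^+=FD .$$
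Both functions have exponential type at most $L/(2\varrho)+3\tau=L/2$. Since $F_0$ vanishes at the grid points in $[-x_*,x_*]$ and $|D|\le1$ on the rest of the real line,
$$|F^+(\omega_q)|\le|F(\omega_q)|\qquad\text{for every }q. \tag{C.4}$$

Let $A$ be the smallest multiple of $\pi/T$ that is at least $ep/\tau$. Then $x_*\le A\lesssim1$. On $\mathcal S$ we have $|D|\le e^{X+1}$ and $|W|\le e\min\{1,(p/(\tau|x|))^p\}$. Together with $h+X\le H\le p$, this gives, on $\mathcal S$,
$$|F|\lesssim e^{u(x)},\quad|F^+|\lesssim e^H\quad(|x|\le A),\qquad\qquad |F|+|F^+|\lesssim(A/x)^2\quad(|x|\ge A).$$

By the Paley–Wiener theorem, $F(\zeta)=\int f(s)e^{-\mathrm is\zeta}ds$ for a continuous $f$ supported in $[-L/2,L/2]$, with $|f|\lesssim e^H$. Let $s_1,\dots,s_m$ be the multiples of $\pi/A$ in this interval. Then $m\le CH/\gamma\lesssim1$.

Define $w=\frac\pi A\sum_if(s_i)\delta_{s_i}$, and define $w^+$ in the same way from $F^+$. By Poisson summation, $\hat w(\zeta):=\sum_iw_ie^{-\mathrm is_i\zeta}$ equals $\sum_{n\in\mathbb Z}F(\zeta+2An)$ on $\mathcal S$, and likewise for $w^+$. Hence
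$$\|w\|_1+\|w^+\|_1\lesssim e^H,\qquad |\hat w-F|+|\hat w^+-F^+|\lesssim1\ \text{ on }\mathcal S\cap\{|x|\le A\}. \tag{C.5}$$

We need three further estimates.

*The measure $w$ is small.* By (C.5) and the $2A$-periodicity of $\hat w$, we have $|\hat w(x)|\lesssim\min\{e^{x^2/4},e^H\}$ on $\mathbb R$. Integrating against the Gaussian spectral density, or summing against $\lambda_q^*$, gives
$$\|w\|_k+\|w\|_{k_T}\lesssim1. \tag{C.6}$$

*For a grid model, $w^+$ is hardly larger than $w$.* Since $2A$ is a multiple of the grid spacing, (C.4) and (C.5) give $|\hat w^+(\omega_q)|\le|\hat w(\omega_q)|+T^C$ for all $q$. Thus, for arbitrary weights,
$$\|w^+\|_{\tilde k}^2\lesssim\|w\|_{\tilde k}^2+\tilde k(0). \tag{C.7}$$

*For the RBF kernel, $w^+$ is large.* By periodicity and the maximum principle, $|Q(\zeta_0)|=1$ at some $\zeta_0\in\partial\mathcal S$ whose real part satisfies $|x_0|\le x_*/2$. In particular, $|\zeta_0|\le x_*$.

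For complex $|t|\le1$ we have $|\sin t/t|\ge e^{-|t|^2/4}$, so $|W(\zeta_0)|\ge e^{-X/4}$. The function $D$ is even, has exponential type and has only real zeros, so $|D(\zeta_0)|\ge D(x_0)\ge\frac12e^{\sqrt3X/2}$. By (C.3), (C.5) and (C.1),
$$|\hat w^+(\zeta_0)|\gtrsim e^{x_0^2/4+X/2}.$$

Now apply (B.1) to $\hat w^+$ with the pair $(2T,L)$. Proposition 2(i) gives $\Psi(2T,L)\ge4\Psi(T,L)\ge2H$. By (U2) and (U4), the corresponding function $u$ is at most $x_0^2/4+1$ at $\zeta_0$. With (C.5), this gives $|\hat w^+(\zeta_0)|^2\lesssim(\|w^+\|_k^2+1)e^{x_0^2/2}$. Therefore
$$\|w^+\|_k^2\gtrsim e^X. \tag{C.8}$$

### C.5 The design

Since $N\ge e^{2H}\ge m$, we may sample $s_1,\dots,s_m$ in this order, $n_0=\lfloor N/m\rfloor$ times each. This is equivalent to one sample per node with noise variance $\varsigma^2=\sigma^2/n_0\lesssim e^{-2H}$.

Let $K$ and $\tilde K$ be the $m\times m$ Gram matrices of the nodes, and put $G=K+\varsigma^2I$ and $\tilde G=\tilde K+\varsigma^2I$. Write $n_i=(i-1)n_0$ and $\mathbf g=(g(s_i))_{i\le m}$. For $\|g\|_{\mathcal H_k}\le1$, the Cholesky factorization of $\tilde G$ gives
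$$\mathbf g^\top\tilde G^{-1}\mathbf g=\sum_{i=1}^m\frac{\big(g(s_i)-\tilde\mu_{n_i}[g](s_i)\big)^2}{\varsigma^2+\tilde\sigma_{n_i}^2(s_i)}\le m\,\mathcal O_N^2 .$$
For real $\mathbf v$, we have $\mathbf v^\top K\mathbf v=\sup_{\|g\|_{\mathcal H_k}\le1}(\mathbf v^\top\mathbf g)^2$. The Cauchy–Schwarz inequality therefore yields
$$K\preceq m\,\mathcal O_N^2\,\tilde G . \tag{C.9}$$
Testing (C.9) with $w^+$ and using (C.5), (C.7) and (C.8), we obtain
$$e^X\lesssim\mathcal O_N^2\big(\|w\|_{\tilde k}^2+\tilde k(0)+1\big). \tag{C.10}$$

For a standard DTF-GP, the bracket is $\lesssim1$ by (C.6). Hence $\mathcal O_N\gtrsim e^{X/2}$. The argument used only designs supported on the $m$ nodes, which proves part (ii).

### C.6 Arbitrary weights

Let $\Gamma=\max\{\mathcal O_N,\mathcal C_N\}$, so that $\Gamma\ge1$ and $\tilde k(0)\le\Gamma^2$. If $\Gamma\ge e^{X/8}$, part (iii) already holds.

Otherwise, (C.10) gives $w^*\tilde Gw\gtrsim e^{3X/4}$ for every normalized $Q$, whereas $w^*Gw\lesssim1$ by (C.5) and (C.6). Thus the linear map $Q\mapsto w$ is injective, and $w^*\tilde Gw\ge e^{X/2}w^*Gw$ on its range. By the min–max principle, at least $X/(2\pi)$ eigenvalues of $G^{-1}\tilde G$ are at least $e^{X/2}$. By (C.9), all of its eigenvalues are at least $(2m\Gamma^2)^{-1}$.

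On the other hand,
$$\frac{\det\tilde G}{\det G}=\prod_{i=1}^m\frac{\varsigma^2+\tilde\sigma_{n_i}^2(s_i)}{\varsigma^2+\sigma_{n_i}^2(s_i)}\le\Gamma^{2m}.$$
Consequently, $X^2/(4\pi)\le m\ln(2m\Gamma^4)$. Since $X\ge c\gamma^{3/2}LT$ and $m\le C\gamma^{-1}T^2\ln(eT/L)$,
$$\ln\Gamma\ge\frac{c\gamma^4L^2}{\ln(eT/L)}-C\ln T .$$
This proves part (iii). ∎
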